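# Rooted Directed Cuts and the Monotone Complexity of Minimum Arborescences

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let H be a simple undirected graph on a set V of n vertices. Form a directed graph G by replacing each edge uv of H by the two edges (u,v) and (v,u), and then adjoining a root r with an edge (r,v) for every v ∈ V. For a vector w of nonnegative integer weights on the edges of G, let τ(w) be the least weight of a spanning arborescence rooted at r. (This is the optimum branching problem of Edmonds [4] in rooted form. When H is complete it is the general arborescence problem.)

By a *monotone circuit* we mean a sequence of gates. Each gate applies a real function, nondecreasing in both variables, to two arguments taken from the edge weights, the constants, and the earlier gates. The functions are otherwise arbitrary and may differ from gate to gate. These are the monotone real circuits of [7,14]. The problem treated here is to determine μ(H), the least number of gates in a monotone circuit whose last gate equals τ(w) for every nonnegative integer vector w.

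Fulkerson [6] proved that τ(w) is the value of a maximum packing of rooted directed cuts, just as the length of a shortest path is the value of a maximum packing of cuts separating its ends. His algorithm, like that of [4], repeatedly subtracts from the weights. Shortest paths can be found by a dynamic program with no subtraction [2], and μ(H) measures how far this is possible for arborescences.

Jerrum and Snir [9] showed that exponentially many operations are needed on the complete graph if only min and + are allowed. Hertrich and Stargalla [8] allow multiplication by positive constants as well. In such circuits every gate is a concave function of w, a property that is lost once min and max are both present. The difference matters: Jukna and Seiwert [10] compute the weight of an undirected minimum spanning tree with O(n³) operations min, max and +, although min and + alone require 2^{Ω(√n)}. With min, + and subtraction, O(n³) operations suffice for arborescences too, by a theorem of Fomin, Grigoriev and Koshevoy [5].

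We shall show that no choice of monotone operations can take the place of subtraction. The exponent is linear in n,

(1.1) μ(H) = 2^{Θ(n)},

both for complete graphs and for suitable cubic graphs, where there are only 4n weights. More generally, if H is any graph of treewidth k ≥ 2, then

(1.2) (1/5)·2^{ck/√(log k)} ≤ μ(H) ≤ 2^{Ck log k}·n.

Here c and C are positive absolute constants, and logarithms are to the base 2. If H has bounded degree, the lower bound improves to 2^{Ω(k)}. The upper bound is ordinary dynamic programming over a tree decomposition. On every graph, therefore, that method is nearly the best monotone one, in the sense of the exponent.

The lower bounds concern exact computation for all nonnegative integer weights. The proof uses weights with exponentially many digits, and it gives no bound for small weights or for approximation within a fixed ratio.

Locating a gate responsible for a balanced part of the solution is an idea from [9], and following a pair of inputs backward through a circuit is an idea from [11]. Korhonen [12] proved bounds in terms of treewidth, graph by graph, for independent sets with the operations max and +. Known bounds for Boolean monotone circuits, such as the bound 2^{n^{1/3−o(1)}} for matching in [3], rest on approximating the gates. We use instead the complementary slackness relations of [6].

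In Section 2 we show that the part of a solution for which a gate is responsible can be read, with little ambiguity, either from the arborescence or from the packing of cuts. In Section 3 we construct an arborescence and a packing that are very unlikely to agree on any balanced part. Section 4 derives (1.1) and (1.2).

**2. The sets L and U.** Let T be a spanning arborescence rooted at r. Deleting r and ignoring directions leaves a spanning forest F of H. Let M be a matching contained in F. We call (T,M) a *configuration*.

Let 𝒳 consist of the one-element subsets of V together with the edges of M, regarded as two-element sets. Then |𝒳| ≤ 2n. Exactly one edge of T enters each X ∈ 𝒳, and we write h(X) for its head.

Let c^X be the incidence vector of the rooted cut formed by the edges of G that enter X. For a nonnegative integer vector y indexed by 𝒳, put

(2.1) p(y) = Σ_X y_X c^X,  ℓ_v(y) = Σ_{X: h(X)=v} y_X  (v ∈ V).

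Thus y is a packing of cuts for the weights p(y), and ℓ_v(y) is the weight that p(y) gives to the edge of T directed into v.

For a nonnegative integer vector ℓ indexed by V, let q(T,ℓ) give weight ℓ_v to the edge of T directed into v, and weight 4R to every edge outside T. The large integer R is specified below. Every spanning arborescence meets every rooted cut, so

(2.2) τ(p(y)) ≥ Σ_X y_X = Σ_v ℓ_v(y),  τ(q(T,ℓ)) ≤ Σ_v ℓ_v.

Fix a monotone circuit with s ≥ 1 gates that computes τ. Put Q = 24ns·2^{16ns}, and let R ≥ Q be any integer. Draw (T,M) from any probability distribution on configurations. Then draw the components of y independently: uniformly from {R,…,2R−1} for one-element sets, and uniformly from {Q,…,2Q−1} for edges of M. Write ℓ = ℓ(y). The vectors p(y) and q(T,ℓ) agree on T, and p(y) ≤ q(T,ℓ).

Let 1_v and 1_X denote unit vectors, and let t ≤ Q be a positive integer. For each gate, input or constant g, viewed as a function of the weights, define

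(2.3) L_g = { v ∈ V : g(p(y)) > g(q(T, ℓ − t·1_v)) },

(2.4) U_g = { X ∈ 𝒳 : g(p(y + t·1_X)) > g(q(T,ℓ)) }.

The first set records the effect of lowering a weight of the arborescence, and the second the effect of raising a weight of the packing. These sets have the following properties.

(i) If g is the last gate, then L_g = V, by (2.2).

(ii) If the gate g has arguments g′ and g″, then L_g ⊆ L_{g′} ∪ L_{g″}. For if neither argument is larger at the first of two weight vectors, then g is not larger there.

(iii) If g is the weight of the edge of T directed into v, then L_g = {v}. For every other input, and for a constant, L_g is empty.

(iv) If L_g is nonempty, it belongs to a list of at most n sets that depends only on g, t, T and ℓ. Indeed these data determine the n numbers g(q(T, ℓ − t·1_v)), and L_g consists of the vertices whose number lies below some threshold. We call this the *arborescence list* of g.

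(v) In the same way, if U_g is nonempty, it belongs to a list of at most 2n subfamilies of 𝒳 that depends only on g, t, M and y. We call this the *packing list* of g.

**Theorem 2.1.** *There is a positive integer t ≤ Q for which, with probability at least 1/2,*

(2.5) *X ∈ U_g if and only if h(X) ∈ L_g, for all gates g and all X ∈ 𝒳.*

**Proof.** For a gate g, a set X ∈ 𝒳, and integers i, j ≥ 0 with i + j ≤ Q, let E(i,j) be the statement

g(p(y + i·1_X)) > g(q(T, ℓ(y) − j·1_{h(X)})).

Then E(0,t) says that h(X) ∈ L_g, and E(t,0) says that X ∈ U_g. Since g is nondecreasing, E(i,j) remains true when i or j is increased. Let P(i,j) be the expected number of pairs (g,X) for which E(i,j) holds. Then 0 ≤ P(i,j) ≤ 2ns.

By (2.1), ℓ(y + i·1_X) = ℓ(y) + i·1_{h(X)}. Hence E(i,j) holds at y exactly when E(0,i+j) holds at y + i·1_X. Given (T,M), translating one component of y by i changes the probability of any event by at most i/Q. Therefore

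(2.6) |P(i,j) − P(0,i+j)| ≤ 2ns·i/Q.

Consider the 16ns values t = 1, 2, 4, …, 2^{16ns−1}. The differences P(0,2t) − P(0,t) for these values have sum at most 2ns. Choose t for which the difference is at most 1/8.

Each of E(0,t) and E(t,0) implies E(t,t). So the expected number of pairs (g,X) for which just one of the first two statements holds is at most

[P(t,t) − P(0,t)] + [P(t,t) − P(t,0)].

By (2.6) this is at most

2[P(0,2t) − P(0,t)] + 6ns·t/Q ≤ 1/4 + 1/4.

With probability at least 1/2 there is consequently no such pair. This proves Theorem 2.1.

Say that an edge of H *crosses* S ⊆ V if just one of its ends is in S. For U ⊆ 𝒳 write S(U) = {v : {v} ∈ U}. We shall use two consequences of (2.5). First, since h({v}) = v,

(2.7) L_g = S(U_g).

Second, suppose that an edge X of M crosses S(U_g). Then

(2.8) h(X) is the end of X in S(U_g) if X ∈ U_g, and the other end if X ∉ U_g.

Thus U_g prescribes the direction in which T traverses every crossing edge of M. The packing list, however, is formed from M and y alone.

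**3. Construction and example.** We begin with an example of (2.8). Let H be a single edge uv, let M = {uv}, and let g = min(w(r,v), w(u,v)). This gate is the first step of the packing algorithm of [6] at v.

If T = {(r,u),(u,v)}, then L_g = {v} and U_g = {{v}}. If T = {(r,v),(v,u)}, both sets are empty. So the gate separates u from v for only one of the two directions. We shall arrange that a gate for which L_g is balanced must be fortunate in this way many times over.

Let Z ⊆ V have at least three members. Call S ⊆ V *balanced* if |Z|/3 ≤ |S ∩ Z| ≤ 2|Z|/3. Suppose that we have numbers x_e ≥ 0 on the edges of H, and a number κ ≥ 0, such that

(3.1) Σ_{e incident with v} x_e ≤ 1, for all v ∈ V,

(3.2) Σ_{e crossing S} x_e ≥ κ, for all balanced S.

We use only configurations (T,M) in which every component of the forest F has at most four vertices. Give each of these a probability proportional to ∏_{e∈F} x_e. A forest F arises from one arborescence for each way of choosing, in every component, a *top* vertex to be joined to r. The distribution therefore has three descriptions.

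(a) Given M, a permitted forest F ⊇ M has probability proportional to

ω(F) = ∏_{e∈F−M} x_e · ∏_J |J|,

where J runs over the vertex sets of the components of F.

(b) Given T, the matching M is obtained by choosing a uniformly random matching, possibly empty, independently in each component of F.

(c) Given F and M, the top vertices are independent, and each is uniform in its component.

Say that S *splits* a component of F if some edge of the component crosses S. Put m = ⌊κ/(2·10⁵)⌋. We obtain one estimate from each description.

First fix M and a balanced set S. We claim that

(3.3) Pr[ S splits fewer than m components | M ] ≤ 2^{−m}.

Let W_j be the sum of ω(F) over the permitted forests F ⊇ M with exactly j split components. Take such a forest. Its split components contain at most 4j vertices. By (3.1) and (3.2), the crossing edges having no end in a split component have total x-weight at least κ − 4j.

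Let e = uv be one of these edges. The components containing u and v lie on opposite sides of S. Let D be the set of their edges that are not in M, and put

F′ = (F − D) ∪ {e}.

Deleting D breaks the two components into single vertices and edges of M, and e joins two of these pieces. Hence F′ is permitted, contains M, and has exactly j+1 split components. The edge e is the only crossing edge in its component of F′. The two old components contribute a factor of at most 16 to ω(F), so

x_e·ω(F) ≤ 16·ω(F′)·∏_{f∈D} x_f.

The forest F is determined by F′, e and D. Given F′, there are at most j+1 possibilities for e. Given e as well, the part of D belonging to the old component of u has at most three edges. They can be listed so that each is incident with the set of vertices connected to u by M and the previously listed edges, and at each stage this set has at most three members.

By (3.1), the products of the x-weights of all possibilities for this part have sum at most 1 + 3 + 9 + 27 = 40. The same holds at v. Summing over F and e gives

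(κ − 4j)·W_j ≤ 16·40²·(j+1)·W_{j+1}.

If j < 2m, then κ ≥ 10⁵(j+1), and it follows that W_{j+1} ≥ 2W_j. Thus W_j ≤ 2^{−m}·W_{j+m} for every j < m. Summing over these j proves (3.3).

Next fix T and a set S that splits at least m components. Call a component *marked* by S if it contains an edge of M that crosses S. A tree on at most four vertices has at most five matchings. By (b), the split components are therefore marked independently, each with probability at least 1/5. Hoeffding's inequality, applied to m of them, gives

(3.4) Pr[ S marks fewer than m/10 components | T ] ≤ exp(−m/50).

Finally fix F, M, a set S that marks at least m/10 components, and a direction for each crossing edge of M. Select one such edge in every marked component. Its direction in T is decided by the side of the edge on which the top vertex lies. By (c), it receives the prescribed direction with probability at most 3/4, independently for different components. Hence

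(3.5) Pr[ T has all the prescribed directions | F, M ] ≤ (3/4)^{m/10}.

Each of the three bounds is at most ε = exp(−m/50).

Now apply Theorem 2.1 to this distribution. Suppose that (2.5) holds. Start at the last gate, where L_g contains Z by (i). As long as |L_g ∩ Z| > 2|Z|/3, pass to an argument that retains at least half of L_g ∩ Z. This is possible by (ii), since by (iii) we are at a gate. We stop with L_g balanced and |L_g ∩ Z| > 1, so that g is again a gate.

Call a gate g *critical* if (2.5) holds and L_g is balanced. We have shown that a critical gate exists with probability at least 1/2.

On the other hand, fix a gate g. If it is critical, then by (iv), (v), (2.7) and (2.8), one of the following three events occurs.

1. Some U in the packing list has S(U) balanced and splitting fewer than m components. The list is determined by M and y, and y is independent of T when M is given. By (3.3), this event has probability at most 2nε.

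2. Some S in the arborescence list splits at least m components but marks fewer than m/10. The list is determined by T and ℓ. If ℓ were uniform on the cube {R,…,2R−1}^V, independently of (T,M), then (3.4) would bound the probability by nε. In fact, given T, M and the components of y indexed by M, the vector ℓ is uniform on a translate of this cube by at most 2Q in each coordinate. The event therefore has probability at most nε + 2nQ/R.

3. Some U in the packing list has S(U) marking at least m/10 components, and T directs all crossing edges of M as U prescribes in (2.8). Conditioning on F, M and y and using (3.5), we find that this event has probability at most 2nε.

Adding over the s gates yields

1/2 ≤ s(5nε + 2nQ/R).

This holds for every R ≥ Q, and so 10ns ≥ exp(m/50). Since τ depends on each of the n weights w(r,v), and gates have two arguments, we also have n ≤ s + 1 ≤ 2s. Thus 20s² ≥ exp(m/50). Substituting m > κ/(2·10⁵) − 1, we have proved the following.

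**Theorem 3.1.** *If Z ⊆ V has at least three members, and x ≥ 0 satisfies (3.1) and (3.2), then*

μ(H) ≥ (1/5)·exp(κ/(2·10⁷)).

No attempt has been made to obtain a good constant. For the complete graph we may take Z = V and x_e = 1/n. A balanced set is crossed by at least 2n²/9 edges, so κ = 2n/9 will do. This gives the lower bound in (1.1) for complete graphs.

**4. Treewidth and dynamic programming.** To apply Theorem 3.1 to an arbitrary graph we need two known results.

The first is due to Reed [15]. A graph of treewidth k contains a set Z of k+1 vertices such that any two disjoint subsets A, B of Z with |A| = |B| are joined by |A| vertex-disjoint paths.

The second is the structure theorem of Arora, Rao and Vazirani [1], in the case of balance 1/3. There are constants α, β > 0 with the following property. Let z_1,…,z_N be unit vectors, with N sufficiently large, whose squared distances satisfy the triangle inequality and for which

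Σ_{i<j} ‖z_i − z_j‖² ≥ 8N²/9.

Then there are disjoint sets A and B of at least αN indices each, such that ‖z_i − z_j‖² ≥ β/√(log N) whenever i ∈ A and j ∈ B.

(Separator theorems were used by Marx [13], in a similar way, to extend a lower bound to all graphs of large treewidth.)

**Theorem 4.1.** *There are constants c, C > 0 such that every graph H with n vertices, treewidth k ≥ 2 and maximum degree Δ satisfies*

(4.1) (1/5)·2^{ck/min(Δ, √(log k))} ≤ μ(H) ≤ min( 2^{Ck log k}·n, Cn²·2ⁿ ).

*The upper bounds are attained with the operations min and +.*

**Proof.** Take Z as in Reed's theorem. If S is balanced, at least k/3 disjoint paths join S ∩ Z to Z − S, and each contains a crossing edge. Hence x_e = 1/Δ satisfies (3.1) and (3.2) with κ = k/(3Δ). Theorem 3.1 gives the lower bound involving Δ.

For the other lower bound we may suppose k large, since bounded values are covered by decreasing c. Given a probability distribution π on balanced sets, let d(u,v) be the probability that S contains just one of u and v. By the minimax theorem, it suffices to find for every π a vector x ≥ 0 satisfying (3.1) and

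(4.2) Σ_{uv} x_{uv}·d(u,v) ≥ αβ(k+1)/(8√(log(k+1))).

A single x then satisfies (3.1) and (3.2), with κ equal to the right side of (4.2).

For v ∈ Z, let z_v have one coordinate for each balanced S, equal to √π(S) if v ∈ S and to −√π(S) otherwise. These are unit vectors with ‖z_u − z_v‖² = 4d(u,v), and d satisfies the triangle inequality. Every balanced set separates at least 2|Z|²/9 pairs of members of Z, so the theorem of [1] applies.

Trim the resulting sets A and B to equal size, and join them by vertex-disjoint paths. There are at least α(k+1) paths, each of d-length at least β/(4√(log(k+1))). Put x_e = 1/2 on their edges and x_e = 0 elsewhere. Then (3.1) and (4.2) hold, and Theorem 3.1 gives the lower bound.

The upper bounds come from standard recursions. For Y ⊆ V, let f(Y) be the least weight of an arborescence on Y ∪ {r} rooted at r. Then f(∅) = 0, and removing a leaf shows that

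f(Y) = min [ f(Y − v) + w(u,v) ].

The minimum is over the edges (u,v) with v ∈ Y and u ∈ (Y − v) ∪ {r}. This computes τ = f(V) with O(n²2ⁿ) operations.

For a set I of edges of G, let ∂I be the set of vertices of V incident both with an edge in I and with an edge outside I. The graph G has O(kn) edges. A tree decomposition of H divides this edge set recursively in two, down to single edges, so that every part I has |∂I| ≤ k+1.

Recall that a branching is a forest with at most one edge directed into each vertex. Call a branching contained in I *admissible* if it has an edge into every vertex of V all of whose incident edges lie in I. Its *type* is the map sending each v ∈ ∂I to the vertex reached by following the branching backward from v as far as possible. That vertex lies in ∂I ∪ {r}, so there are at most (k+2)^{k+1} types.

Suppose that I is divided into I′ and I″. Every admissible branching in I is the union of admissible branchings in I′ and I″. Conversely, the types of two such branchings show which common vertices receive an edge from each. Following the two maps alternately shows whether the union has a circuit and, if it has none, what its type is. Thus the two types determine whether the union is admissible, and determine its type.

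The least weight of each type in I is therefore obtained from the corresponding tables for I′ and I″ by at most (k+2)^{2k+2} additions and as many minima. The admissible branchings in the whole edge set are the spanning arborescences rooted at r. This completes the proof of Theorem 4.1.

Theorem 4.1 contains (1.2). Cubic expanders have treewidth Ω(n), so it also gives the rest of (1.1). We note three further consequences, all for exact computation on arbitrary nonnegative integer weights.

First, a class of graphs has monotone circuits of size 2^{(log n)^{O(1)}} for τ if and only if its treewidth is (log n)^{O(1)}. A class closed under minors has monotone circuits of polynomial size if and only if its treewidth is bounded. For otherwise the class contains every square grid [16], and a square grid with n vertices requires 2^{Ω(√n)} gates.

Second, consider a feed-forward network in which each unit applies an arbitrary nondecreasing function to a nonnegative linear combination of the inputs and earlier units. A network of b units can be simulated by a monotone circuit with O(b(b+n²)) gates. On the graphs of (1.1) it therefore needs 2^{Ω(n)} units to compute τ, whatever its depth.

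Third, one subtraction accounts for the whole difference. In the circuit of [5], carry each quantity as a formal difference a − b. Sums and differences then require only additions, and

min(a − b, a′ − b′) = min(a + b′, a′ + b) − (b + b′).

Hence τ is the difference of two functions, each computed by O(n³) operations min and +. On the graphs of (1.1), doing without this last subtraction raises the number of operations to 2^{Θ(n)}, even when every monotone operation is available.
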